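# GLOBAL CONVERGENCE OF THE EXTENDED KALMAN FILTER WITHOUT FORGETTING FOR PIECEWISE LINEAR LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the extended Kalman filter, with no forgetting and a positive definite initial matrix, for least squares problems with finitely many data blocks. The cost of each block is continuous and is pieced together from finitely many linear least squares costs. This nonconvex and nonsmooth class includes the training of one layer of a ReLU network, and k-means clustering. We prove that from every starting point the whole sequence of iterates converges to a point that is stationary in a generalized gradient sense. Convergence is sure when the blocks are processed in cycles, and almost sure when they are sampled independently. No assumption of rank, excitation, or boundedness is made. We also construct a piecewise polynomial problem on which the iterates are bounded and none of their limit points is stationary.

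**Key words.** least squares, Kalman filter, nonsmooth optimization, ReLU networks, k-means

**AMS subject classifications.** 90C30, 65K10, 49J52, 93E11

## 1. Introduction.

This paper is about the problem

$$\text{minimize}\quad f(x)=\sum_{i=1}^m \omega_i f_i(x),\qquad f_i(x)=\tfrac12\|g_i(x)\|^2,\qquad x\in\Re^n, \tag{1}$$

where the vector functions $g_i$ are called *data blocks* and the weights $\omega_i$ are positive. Norms are Euclidean, and a prime denotes transposition. At step $t$, the extended Kalman filter (EKF) takes one block $i=i_t$ and performs the update

$$H_t=H_{t-1}+\nabla g_i(\psi_{t-1})\nabla g_i(\psi_{t-1})',\qquad \psi_t=\psi_{t-1}-H_t^{-1}\nabla g_i(\psi_{t-1})g_i(\psi_{t-1}). \tag{2}$$

The method has no stepsize, and it has long been used to train neural networks [SiW89].

Bertsekas [Ber96] analyzed (2) as an incremental Gauss–Newton method and showed that its limit points are stationary. He assumed that each $f_i$ has a Lipschitz gradient, that each $\nabla g_i$ has full rank, and that the iterates are bounded, and he singled out the last assumption as a weakness. Related results for adaptive stepsizes [MYF03], for strongly convex blocks [GOP15], and for random data [Lju79], [CGP20] also concern smooth models. They rely on a nondegeneracy condition or on a safeguard such as projection or regularization. For overparameterized networks, Cayci [Cay25] gives finite time bounds for a safeguarded stochastic Gauss–Newton method.

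A network of rectified linear units (ReLU) is not differentiable, and its Jacobian is often rank deficient, for example when a unit is inactive on all the data. For *scalar* stepsizes, nondifferentiability is well understood. Bounded subgradient and backpropagation sequences have stationary limit points when the cost is semialgebraic [BHS05], [DDKL20], [BoP21], and bounded subgradient sequences with stepsizes of order $1/k$ converge [LaS25]. The limit point results compare the method with a differential inclusion that evolves on a single time scale. The EKF need not have a single time scale. Some eigenvalues of $H_t$ may grow linearly, some more slowly, and some not at all, and the iterates themselves decide which.

We show that for piecewise linear data blocks, all three assumptions of [Ber96] can be removed, and the conclusion can be strengthened to convergence of the whole sequence (Proposition 1). The data set and the number of pieces must be finite, and $H_0$ must be positive definite. Unlike [Ber96], we do not allow a forgetting factor. Stationarity is defined by means of the generalized gradients of the individual blocks.

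The result also covers MacQueen's k-means algorithm [Mac67], which is a special case of (2); its Newton-like character was noted in [BoB95]. MacQueen proved convergence of the cost and an averaged form of stationarity. So, Mahajan, and Dasgupta [SMD22] proved convergence to the stationary set with modified stepsizes. Those results are for continuous distributions, which we do not treat. For a finite data set, we obtain convergence of the centers with MacQueen's original stepsizes.

The theory for scalar stepsizes might suggest that limit points remain stationary for all semialgebraic blocks. This is false. Proposition 2 gives a piecewise polynomial problem on which the EKF is bounded and has no stationary limit point.

Our proof uses a known bound on weighted least squares solutions [Ste89], [Tod90], [BeT90]. It also uses the familiar combination of a limiting differential equation with Sard's theorem [BHS05], [DDKL20]. The main new step is the choice of the time scale. Among all stretches of the trajectory that would contradict convergence, we take one on which as many linear pieces as possible are too heavily weighted to respond. The same behavior then cannot occur on a faster scale, and it is enough to analyze the end of that stretch.

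## 2. The EKF for piecewise linear data blocks.

Each block $i$ has a finite set $A_i$ of *pieces*, and the sets $A_i$ are disjoint. A piece $\alpha$ consists of a closed set $X_\alpha\subset\Re^n$ and a linear least squares cost

$$q_\alpha(x)=\tfrac12\|z_\alpha-C_\alpha x\|^2 .$$

We say that the problem is *piecewise linear* if, for every $i$,

$$\bigcup_{\alpha\in A_i}X_\alpha=\Re^n,\qquad f_i=q_\alpha\ \text{ on } X_\alpha\quad\forall\,\alpha\in A_i. \tag{3}$$

Condition (3) implies that $f_i$ is continuous. The matrices $C_\alpha$ are arbitrary and may be zero. The sets $X_\alpha$ need not be polyhedral, and the residual vector may jump between pieces, provided its norm does not. Here are two families of examples.

(a) *Continuous piecewise affine residuals.* The output of a ReLU network of any depth is such a function of the weights and biases of any one layer, when the other layers are held fixed. Other examples are max-affine regression, real phase retrieval with $g_i(x)=|a_i'x|-b_i$, and linear inequalities with $g_i(x)=\max\{0,a_i'x-b_i\}$.

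(b) *Assignment to the best of several linear models.* Here $f_i=\min_{\alpha\in A_i}q_\alpha$. This includes k-means, mixtures of linear regressions, and the rejection of measurements whose residual exceeds a fixed threshold.

At step $t$ the EKF chooses a piece $\alpha\in A_{i_t}$ with $\psi_{t-1}\in X_\alpha$, and (2) becomes

$$H_t=H_{t-1}+C_\alpha'C_\alpha,\qquad \psi_t=\psi_{t-1}+H_t^{-1}C_\alpha'(z_\alpha-C_\alpha\psi_{t-1}). \tag{4}$$

The vector $\psi_0$ and the symmetric positive definite matrix $H_0$ are arbitrary. We consider two orders of processing.

* *Cyclic order.* Each cycle of $m$ steps processes every block once, and $\omega_i=1$. The order may change arbitrarily between cycles, and ties between pieces may be broken arbitrarily.
* *Random order.* The indices $i_t$ are independent, and $i_t=i$ with probability $\omega_i$. Ties are broken by a fixed rule.

A *pattern* $\sigma=\{\alpha_1,\dots,\alpha_m\}$ is a choice of one piece from each block. We write

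$$q_\sigma=\sum_{i=1}^m\omega_iq_{\alpha_i},\qquad X_\sigma=\bigcap_{i=1}^m X_{\alpha_i},\qquad D(x)=\operatorname{conv}\{\nabla q_\sigma(x)\mid x\in X_\sigma\}.$$

Thus $f=q_\sigma$ on $X_\sigma$. We call $x$ *stationary* if $0\in D(x)$. When each $X_\alpha$ is the closure of its interior, stationarity implies $0\in\sum_i\omega_i\partial f_i(x)$, where $\partial$ is Clarke's generalized gradient. This is the usual condition for incremental methods.

Let $N_\alpha(t)$ be the number of times that piece $\alpha$ is used in steps $1,\dots,t$. By induction from (4),

$$H_t=H_0+\sum_\alpha N_\alpha(t)C_\alpha'C_\alpha,\qquad H_0(\psi_t-\psi_0)+\sum_\alpha N_\alpha(t)\nabla q_\alpha(\psi_t)=0. \tag{5}$$

So the iterates solve one fixed linear least squares problem with varying weights. This settles the question of boundedness.

**LEMMA 1.** *There is a constant $L$, independent of the order of processing, such that for all $t$ and $\alpha$,*

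$$\|\psi_t\|\le L,\qquad \|H_t^{-1}C_\alpha'\|\le \frac{L}{\max\{1,N_\alpha(t)\}}. \tag{6}$$

*Furthermore, $\psi_t-\psi_{t-1}\to0$.*

*Proof.* Stack $H_0^{1/2}$ and all the $C_\alpha$ into a matrix $B$. Then $H_t=B'\Delta B$, where $\Delta$ is diagonal, with entries $1$ for the rows of $H_0^{1/2}$ and $N_\alpha(t)$ for the rows of $C_\alpha$. Cramer's rule and the Cauchy–Binet formula give, for any vector $b$,

$$(B'\Delta B)^{-1}B'\Delta b=\frac{\sum_J\det\Delta_J\,(\det B_J)^2\,B_J^{-1}b_J}{\sum_J\det\Delta_J\,(\det B_J)^2},$$

where $J$ ranges over the sets of $n$ linearly independent rows of $B$ (see [BeT90]). This is a convex combination, so $H_t^{-1}B'\Delta$ is bounded independently of $\Delta$. By (5), $\psi_t$ is the product of this matrix with a fixed vector, and $N_\alpha(t)H_t^{-1}C_\alpha'$ is one of its column blocks. Together with $H_t\succeq H_0$, this proves (6).

A step that uses $\alpha$ therefore has length $O(1/N_\alpha(t))$. The $j$th use of each of the finitely many pieces occurs at most once, so the steps tend to zero. □

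*Example 1.* Let $m=1$ and $g_1(x)=1+|x|$. The pure Gauss–Newton method alternates between $1$ and $-1$. With a constant forgetting factor $\lambda<1$, that is, with $H_t=\lambda H_{t-1}+1$, the steps of the EKF stay bounded away from zero. Thus neither of these methods has the property that we now prove for (4).

## 3. Convergence of the EKF.

Our main result is the following.

**PROPOSITION 1.** *Let the problem be piecewise linear in the sense of (3), let $\psi_0$ be arbitrary, and let $H_0$ be positive definite. Under the cyclic order, the sequence $\{\psi_t\}$ generated by (4) converges to a stationary point. Under the random order, the same holds with probability one.*

The proof requires several lemmas. We first put the two orders in a common form.

For the cyclic order, let $x^k=\psi_{km}$, $M_k=H_{km}$, and $n_\alpha(k)=N_\alpha(km)$, and let $\sigma_k$ be the pattern used in the cycle that starts at $x^k$. For the random order, let $x^k=\psi_k$, $M_k=H_k$, and $n_\alpha(k)=N_\alpha(k)$, and let $\sigma_k$ consist of the pieces that the tie-breaking rule assigns to the $m$ blocks at $x^k$. In both cases, $n_\alpha(k+1)-n_\alpha(k)$ is $0$ or $1$, and it is $0$ unless $\alpha\in\sigma_k$. From now on, $L$ denotes a constant that may change between formulas and may depend on the sample path.

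**LEMMA 2.** *There is a sequence $\{y^k\}$ (with probability one, for the random order) such that:*

(a) *$\{y^k\}$ is bounded, $y^k-x^k\to0$, and $y^{k+1}-y^k\to0$;*

(b) *$M_{k+1}(y^{k+1}-y^k)=-\nabla q_{\sigma_k}(x^k)$;*

(c) *$\max_{\alpha\in\sigma_k}\operatorname{dist}(y^k,X_\alpha)\to0$, and hence $q_{\sigma_k}(y^k)-f(y^k)\to0$;*

(d) *the number of indices $j<k$ with $\alpha\in\sigma_j$ is at most $L(1+n_\alpha(k))$.*

*Proof.* For the cyclic order, take $y^k=x^k$. Part (b) follows by subtracting two instances of (5), parts (a) and (c) follow from Lemma 1, and (d) is immediate.

For the random order, let $\xi_k=\nabla q_\alpha(x^k)$, where $\alpha$ is the piece used at step $k+1$. Then $x^{k+1}=x^k-M_{k+1}^{-1}\xi_k$, and the conditional mean of $\xi_k$ given the past is $\bar\xi_k=\nabla q_{\sigma_k}(x^k)$. Put

$$e_k=M_{k+1}^{-1}(\xi_k-\bar\xi_k)=M_k^{-1}(\xi_k-\bar\xi_k)-(M_k^{-1}-M_{k+1}^{-1})(\xi_k-\bar\xi_k).$$

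By (6), $\sum_k\|M_k^{-1}\xi_k\|^2$ is bounded by a deterministic constant. The first terms on the right are therefore the increments of a martingale that is bounded in $L^2$. The second terms are absolutely summable, because the matrices $M_k^{-1}-M_{k+1}^{-1}$ are positive semidefinite and their traces telescope. Hence $\sum_k e_k$ converges with probability one, and $y^k=x^k-\sum_{j\ge k}e_j$ satisfies (a)–(c).

Whenever a piece $\alpha\in A_i$ belongs to $\sigma_k$, it is used with conditional probability $\omega_i$. Part (d) thus follows from Lévy's extension of the Borel–Cantelli lemmas [Wil91, §12.15]: if the sum of the conditional probabilities of a sequence of adapted events diverges, the number of events that have occurred is almost surely asymptotic to the partial sum. □

The rest of the argument is deterministic.

**LEMMA 3.** *For all $a<b$,*

$$M_a(y^b-y^a)=-\sum_{k=a}^{b-1}\Big(\nabla q_{\sigma_k}(x^k)+(M_{k+1}-M_k)(y^b-y^k)\Big), \tag{7}$$

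*and for every piece $\alpha$,*

$$n_\alpha(a)\,\|C_\alpha(y^b-y^a)\|\le L(b-a). \tag{8}$$

*Proof.* Summation by parts in Lemma 2(b) gives (7). The terms of the sum are bounded, so (8) follows on multiplying (7) by $C_\alpha M_a^{-1}$ and using (6). □

We next introduce terminology for late stretches of the trajectory. An *arc* is a sequence of integer intervals $[a_\nu,b_\nu]$ with $a_\nu<b_\nu$ and $a_\nu\to\infty$. A *subarc* is obtained by passing to a subsequence, to subintervals, or both. An arc is

* *moving* if $\liminf_\nu\|y^{b_\nu}-y^{a_\nu}\|>0$;
* *rising* if $\liminf_\nu\big(f(y^{b_\nu})-f(y^{a_\nu})\big)>0$.

A rising arc is moving, and a moving arc has $b_\nu-a_\nu\to\infty$. A piece $\alpha$ is *frozen* on an arc if

$$\frac{n_\alpha(a_\nu)}{b_\nu-a_\nu}\to\infty .$$

It is then frozen on every subarc. If $\mathcal F$ is the set of frozen pieces, we let

$$W=\{d\mid C_\alpha d=0\ \ \forall\,\alpha\in\mathcal F\}.$$

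By (8),

$$\max_{a_\nu\le k\le b_\nu}\operatorname{dist}(y^k-y^{a_\nu},W)\to0. \tag{9}$$

The next lemma says that the filter cannot move without changing the cost of some piece that it uses. It takes the place of a rank assumption.

**LEMMA 4.** *Consider an arc with $y^{a_\nu}\to y$ and $y^{b_\nu}\to\bar y$. Let $\mathcal A$ be a set of pieces such that $\sigma_k\subset\mathcal A$ for $a_\nu\le k<b_\nu$ and all large $\nu$. If $q_\alpha(y)=q_\alpha(\bar y)$ for all $\alpha\in\mathcal A$, then $y=\bar y$.*

*Proof.* Suppose that $d=\bar y-y\ne0$, and let $d_\nu=x^{b_\nu}-x^{a_\nu}$, so that $d_\nu\to d$. Subtract the equations (5) at the two ends of the interval and multiply by $d'$. This gives

$$d'H_0d_\nu+\sum_\alpha n_\alpha(a_\nu)(C_\alpha d)'C_\alpha d_\nu+\sum_{\alpha\in\mathcal A}\big(n_\alpha(b_\nu)-n_\alpha(a_\nu)\big)\,d'\nabla q_\alpha(x^{b_\nu})=0. \tag{10}$$

Pieces with $C_\alpha d=0$ contribute nothing. For the other pieces, $(C_\alpha d)'C_\alpha d_\nu>0$ when $\nu$ is large. If such a piece is in $\mathcal A$, the equality $q_\alpha(y)=q_\alpha(\bar y)$ gives

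$$d'\nabla q_\alpha(\bar y)=\tfrac12\|C_\alpha d\|^2>0 .$$

Thus for large $\nu$, every term of (10) is nonnegative and the first is positive, a contradiction. □

The central lemma describes the end of a moving arc.

**LEMMA 5.** *Consider a moving arc with frozen set $\mathcal F$ and with $y^{b_\nu}\to\bar y$. Assume that:*

(i) *$n_\alpha(a_\nu)/(b_\nu-a_\nu)$ is bounded for each $\alpha\notin\mathcal F$;*

(ii) *no rising subarc has a frozen set larger than $\mathcal F$;*

(iii) *$\limsup_\nu\max_{a_\nu\le k\le b_\nu}f(y^k)\le f(\bar y)$.*

*Then there are a set $\mathcal S$ of patterns and weights $p_\sigma\ge0$ with sum $1$ such that*

$$\sum_{\sigma\in\mathcal S}p_\sigma\nabla q_\sigma(\bar y)\perp W,\qquad q_\sigma(\bar y)=f(\bar y)\quad\forall\,\sigma\in\mathcal S. \tag{11}$$

*Moreover, for each $\sigma\in\mathcal S$ there is a subarc $[k_\nu,b_\nu]$ with $\sigma_{k_\nu}=\sigma$ whose frozen set is larger than $\mathcal F$.*

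*Proof.* We pass to subsequences without changing notation.

*Step 1: The time scale.* Let $h_\nu=\max_{\alpha\notin\mathcal F}n_\alpha(b_\nu)$, with $h_\nu=0$ if all pieces are frozen. By (i), $h_\nu=O(b_\nu-a_\nu)$.

We claim that $h_\nu\to\infty$. Otherwise, by Lemma 2(d), $\sigma_k\subset\mathcal F$ for all large $k$. Any limit point $y$ of $\{y^{a_\nu}\}$ satisfies $\bar y-y\in W$ by (9), so $q_\alpha(y)=q_\alpha(\bar y)$ for $\alpha\in\mathcal F$. Lemma 4 gives $y=\bar y$, which is impossible on a moving arc.

We may assume that $n_\alpha(b_\nu)/h_\nu$ converges for each $\alpha\notin\mathcal F$. Let $\mathcal G$ consist of $\mathcal F$ and the pieces for which this limit is positive. Then $\mathcal G$ is strictly larger than $\mathcal F$. Define

$$k_\nu(s)=b_\nu+\lfloor sh_\nu\rfloor,\qquad -\epsilon\le s\le0,$$

and call these indices the *window*. Fix $\epsilon>0$ so small that, for large $\nu$, the window lies in $[a_\nu,b_\nu]$ and $n_\alpha(k)\ge\epsilon h_\nu$ throughout it for all $\alpha\in\mathcal G$. We will use two facts, of which the second follows from Lemma 2(d).

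(A) Every piece of $\mathcal G$ is frozen on any subarc of the window of length $o(h_\nu)$.

(B) Only $o(h_\nu)$ indices $k<b_\nu$ have $\sigma_k\not\subset\mathcal G$.

*Step 2: The limiting equation.* Let $V=\{d\mid C_\alpha d=0\ \forall\,\alpha\in\mathcal G\}$, and let $u_\nu(s)$ be the orthogonal projection of $y^{k_\nu(s)}$ on $V^\perp$. For $\sigma\subset\mathcal G$, the functions $q_\sigma$ and $\nabla q_\sigma$ depend only on the projection of their argument on $V^\perp$.

The expression $\sum_{\alpha\in\mathcal G}\|C_\alpha d\|$ is a norm on $V^\perp$. Hence (8) gives $\|u_\nu(\bar s)-u_\nu(s)\|\le L(|\bar s-s|+1/h_\nu)$. By compactness we may assume that:

* $u_\nu$ converges uniformly to a Lipschitz function $u$, with $\dot u\in W$ almost everywhere by (8);
* for $\alpha\in\mathcal G\setminus\mathcal F$, the function $n_\alpha(k_\nu(s))/h_\nu$ converges uniformly to a function $w_\alpha(s)\ge\epsilon$;
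* for each pattern $\sigma$, the indicator of $\{s\mid\sigma_{k_\nu(s)}=\sigma\}$ converges weakly in $L^2$ to a function $p_\sigma(s)$.

Almost everywhere, the $p_\sigma(s)$ are nonnegative and have sum $1$. By (B), they vanish unless $\sigma\subset\mathcal G$.

Take $e\in W$ and $s<\bar s$. Apply (7) between $k_\nu(s)$ and $k_\nu(\bar s)$, and multiply by $e'/h_\nu$. On the left, the frozen pieces contribute exactly zero, while the contributions of $H_0$ and of the pieces outside $\mathcal G$ tend to zero. On the right, the indices in (B) are negligible. At the other indices,

$$\|(M_{k+1}-M_k)(y^{k_\nu(\bar s)}-y^k)\|\le L(\bar s-s+1/h_\nu).$$

In the limit we obtain

$$\sum_{\alpha\in\mathcal G\setminus\mathcal F}w_\alpha(s)(C_\alpha e)'C_\alpha\big(u(\bar s)-u(s)\big)=-\int_s^{\bar s}\sum_\sigma p_\sigma\,e'\nabla q_\sigma(u)+O\big((\bar s-s)^2\big).$$

Therefore, for almost every $s$,

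$$\sum_\sigma p_\sigma\,e'\nabla q_\sigma(u)=-\sum_{\alpha\in\mathcal G\setminus\mathcal F}w_\alpha\,(C_\alpha e)'C_\alpha\dot u\qquad\forall\,e\in W. \tag{12}$$

*Step 3: The limiting cost.* We have no bound on the speed of the component in $V$, so the cost needs a separate argument. Put

$$\gamma_\nu(s)=f(y^{k_\nu(s)}),\qquad Q_\sigma(s)=q_\sigma(u(s))\quad(\sigma\subset\mathcal G).$$

By Lemma 2(c), uniformly in $s$,

$$\gamma_\nu(s)=Q_\sigma(s)+o(1)\qquad\text{whenever }\sigma_{k_\nu(s)}=\sigma\subset\mathcal G. \tag{13}$$

Let $\ell$ be the sum of the Lipschitz constants of the $Q_\sigma$. We claim that

$$\limsup_\nu\big(\gamma_\nu(\bar s)-\gamma_\nu(s)\big)\le \ell(\bar s-s)\qquad\forall\,s<\bar s. \tag{14}$$

If not, then along a subsequence $\gamma_\nu(s)\to c$ and $\gamma_\nu(\bar s)\to\bar c$, with $\bar c-c>\ell(\bar s-s)$. The compact set $\bigcup_\sigma Q_\sigma([s,\bar s])$ has measure at most $\ell(\bar s-s)$. So it misses some interval $[\beta,\bar\beta]$ with $c<\beta<\bar\beta<\bar c$.

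Consider the first index after $k_\nu(s)$ at which the cost is at least $\bar\beta$, and the last earlier index at which it is at most $\beta$. These indices define a rising subarc. By (13), all indices strictly between them have $\sigma_k\not\subset\mathcal G$ when $\nu$ is large. By (B) the subarc has length $o(h_\nu)$, and by (A) all of $\mathcal G$ is frozen on it. This contradicts (ii) and proves (14).

We may assume that $\gamma_\nu(s)$ converges at each rational $s$, including $s=0$. By (14), the limit extends to a function $\gamma$ such that $\gamma(s)-\ell s$ is nonincreasing. Again by (14), $\gamma_\nu(s)\to\gamma(s)$ at every interior point of continuity of $\gamma$, and hence in $L^1$. It follows from (13) that

$$\int_{-\epsilon}^0 p_\sigma\,|\gamma-Q_\sigma|=0\qquad\forall\,\sigma\subset\mathcal G .$$

Thus $\gamma=Q_\sigma$, and consequently $\dot\gamma=\dot Q_\sigma$, almost everywhere on the set where $p_\sigma>0$. Taking $e=\dot u(s)$ in (12), we find that almost everywhere

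$$\dot\gamma=\sum_\sigma p_\sigma\dot Q_\sigma=-\sum_{\alpha\in\mathcal G\setminus\mathcal F}w_\alpha\|C_\alpha\dot u\|^2. \tag{15}$$

*Step 4: Conclusion.* Since $\gamma(s)-\ell s$ is nonincreasing, we have $\gamma(0)\le\gamma(s)+\int_s^0\dot\gamma$. By (iii), $\gamma(s)\le f(\bar y)=\gamma(0)$ almost everywhere. In view of (15), this forces $\gamma=f(\bar y)$ and $\dot\gamma=0$ almost everywhere.

Now (15) and $\dot u\in W$ give $\dot u\in V\cap V^\perp=\{0\}$. So $u$ is constant and equals the projection of $\bar y$ on $V^\perp$. Let $\mathcal S$ be the set of patterns with $\int_{-\delta}^0p_\sigma>0$ for every $\delta\in(0,\epsilon)$. For almost every $s$ near $0$, the weights $p_\sigma(s)$ are supported on $\mathcal S$, and (12) gives the first part of (11). The second part holds because $Q_\sigma=\gamma$ almost everywhere on the set where $p_\sigma>0$.

Finally, for $\sigma\in\mathcal S$, the last index $k_\nu<b_\nu$ with $\sigma_{k_\nu}=\sigma$ satisfies $b_\nu-k_\nu=o(h_\nu)$. The last assertion follows from (A). □

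**LEMMA 6.** *The sequence $\{f(y^k)\}$ converges.*

*Proof.* If it does not, there are rising arcs. Choose one whose frozen set $\mathcal F$ has the largest number of elements. Every rising subarc then has the same frozen set. It also satisfies (i) of Lemma 5, since otherwise one more piece would be frozen along a subsequence. We may assume that $y^{a_\nu}\to y$ and $f(y^{b_\nu})\to\bar c>f(y)$.

For each nonempty set $\mathcal S$ of patterns, consider the polynomial

$$(x,p)\mapsto\sum_{\sigma\in\mathcal S}p_\sigma q_\sigma(x)$$

on the affine space defined by $x\in y+W$ and $\sum_\sigma p_\sigma=1$. By Sard's theorem, its critical values have measure zero. Choose $c\in(f(y),\bar c)$ that is not a critical value for any $\mathcal S$.

Replace $b_\nu$ by the first index after $a_\nu$ at which the cost is at least $c$. Along a subsequence, $y^{b_\nu}\to\bar y$, where $f(\bar y)=c$ by Lemma 2(a) and $\bar y\in y+W$ by (9). This rising subarc satisfies all the assumptions of Lemma 5. But (11) says that $(\bar y,p)$ is a critical point of one of the above polynomials, with value $c$. This is a contradiction. □

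We now apply Lemma 5 a second time, to pass from the cost to the iterates.

*Proof of Proposition 1.* Suppose that $\{y^k\}$ does not converge. Then there are moving arcs, and we choose one whose frozen set $\mathcal F$ has the largest number of elements. We may assume that $y^{a_\nu}\to\hat y$, and that the sets $\{y^k\mid a_\nu\le k\le b_\nu\}$ converge in the Hausdorff metric to a compact set $\Gamma$. The set $\Gamma_0=\Gamma\setminus\{\hat y\}$ is nonempty. By (9), $\Gamma\subset\hat y+W$, and by Lemma 6, $f$ is constant on $\Gamma$.

Each $y\in\Gamma_0$ is the limit of the right endpoints of a moving subarc that starts at $a_\nu$. By maximality, this subarc has frozen set $\mathcal F$ and satisfies (i) of Lemma 5. Assumptions (ii) and (iii) hold by Lemma 6. We thus obtain a set $\mathcal S(y)$ and weights satisfying (11) at $y$, and we discard the patterns of zero weight.

The subarcs in the last assertion of Lemma 5 have more frozen pieces than $\mathcal F$, so no subsequence of them is moving. Their left endpoints therefore also converge to $y$, and Lemma 2(c) gives

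$$y\in X_\sigma\qquad\forall\,\sigma\in\mathcal S(y). \tag{16}$$

We next show that the vector $(f_1,\dots,f_m)$ takes only finitely many values on $\Gamma_0$. Suppose that $\mathcal S(y)=\mathcal S(\tilde y)$, and let $p$ be the weights at $y$. By (11), the convex quadratic $\sum_\sigma p_\sigma q_\sigma$ is minimized over $\hat y+W$ at $y$, and it has the same value at $\tilde y$. Hence $C_\alpha(\tilde y-y)=0$ for every piece $\alpha$ of every $\sigma\in\mathcal S(y)$. By (16), $f_i(y)=f_i(\tilde y)$ for all $i$. Since there are finitely many sets of patterns, the assertion follows. By continuity, each $f_i$ is locally constant on $\Gamma_0$.

Let $\mathcal A(y)=\{\alpha\mid y\in X_\alpha\}$, and choose $\bar y\in\Gamma_0$ for which this set has the fewest elements. Take $\rho>0$ so small that the closed ball of radius $2\rho$ about $\bar y$ has three properties:

* it does not contain $\hat y$;
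* it meets no $X_\alpha$ with $\alpha\notin\mathcal A(\bar y)$;
* each $f_i$ is constant on its intersection with $\Gamma$.

Every point $y\in\Gamma$ in this ball has $\mathcal A(y)=\mathcal A(\bar y)$, by minimality. Therefore

$$q_\alpha(y)=q_\alpha(\bar y)\qquad\forall\,\alpha\in\mathcal A(\bar y). \tag{17}$$

Choose $k_\nu\in[a_\nu,b_\nu]$ with $y^{k_\nu}\to\bar y$. Let $j_\nu\ge a_\nu$ be the last earlier index with $\|y^{j_\nu}-\bar y\|\ge\rho$. Along a subsequence, $y^{j_\nu}$ converges to some $y\in\Gamma$ with $\|y-\bar y\|=\rho$. By Lemma 2(c), for large $\nu$ all the patterns on $[j_\nu,k_\nu]$ are contained in $\mathcal A(\bar y)$. Lemma 4 and (17) give $y=\bar y$, a contradiction.

Thus $\{y^k\}$ converges to some $x^*$, and by Lemmas 1 and 2(a), so does $\{\psi_t\}$. Take $a=0$ in (7), divide by $b$, and let $b\to\infty$. Since $M_{k+1}-M_k$ is bounded, we obtain

$$\frac1b\sum_{k=0}^{b-1}\nabla q_{\sigma_k}(x^k)\to0 .$$

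By Lemma 2(c), $x^*\in X_{\sigma_k}$ for all large $k$. The terms of this average therefore approach the compact convex set $D(x^*)$, and $0\in D(x^*)$. □

In several cases, stationarity has a more concrete meaning.

**COROLLARY 1.** *Under the assumptions of Proposition 1, the following hold (with probability one, for the random order).*

(a) *If $g_i(x)=\max\{0,a_i'x-b_i\}$, the EKF converges to a global minimizer of $f$. In particular, it solves the inequalities $a_i'x\le b_i$ whenever they are consistent.*

(b) *Let $x=(x_1,\dots,x_r)$ and $g_i(x)=b_i-\sum_jc_j\phi(a_i'x_j)$. Assume that the $c_j$ are fixed and not all zero, that the $a_i$ are linearly independent, and that $\phi$ is continuous with finitely many linear pieces, all of positive slope. Then the EKF converges to a point of zero cost.*

(c) *In MacQueen's k-means algorithm on a finite data set, the centers converge. In the limit, the weight of each data point can be divided among its nearest centers so that every center receiving positive weight is the mean of what it receives.*

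*Proof.* We use the natural pieces in each case. In (a), $f$ is convex and differentiable, and $D(x)=\{\nabla f(x)\}$.

In (b), stationarity with respect to $x_j$ gives $c_j\sum_i\omega_is_{ij}g_i(x^*)a_i=0$ for some $s_{ij}>0$. Choosing $j$ with $c_j\neq0$, we get $g_i(x^*)=0$ for all $i$.

In (c), take $f_i(x)=\frac12\min_j\|a_i-x_j\|^2$ and $H_0=I$. Then (4) moves the nearest center $x_j$ by $(a_i-x_j)/(1+N)$, where $N$ counts the assignments to that center, including the present one. This is MacQueen's algorithm, and the stated property is the condition $0\in D(x^*)$. □

## 4. Piecewise polynomial data blocks.

We now show that linearity of the pieces cannot simply be dropped. On a boundary between pieces, the EKF (2) uses the gradient matrix of one of the adjacent pieces.

**PROPOSITION 2.** *There are a continuous piecewise polynomial function $g:\Re^5\to\Re^7$ with finitely many semialgebraic pieces, a starting point, a positive definite diagonal initial matrix, and a tie-breaking rule with the following property. The EKF for the single block $g$ generates a bounded sequence, and at each of its limit points, every Clarke generalized gradient of $\frac12\|g\|^2$ has norm at least $1/2$.*

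The variables are $x=(r,u,v)\in\Re\times\Re^2\times\Re^2$. The scalar $r$ decays to zero and sets the scales. The vector $v$ descends a shallow circular ramp. Once per turn it meets a short, steeper slope, which throws it over the cliff that closes the ramp. The gradient with respect to $u$ follows $v$ around the circle, so it averages out without ever being small.

*Proof.* Let $K$ be a large constant, and let $R$ be the counterclockwise rotation through $\pi/2$. Cut a polygonal annulus containing $\{1/2\le\|v\|\le2\}$ along the positive $v_1$ axis. Let $\Theta$ be a piecewise linear interpolant of the polar angle, equal to $0$ on the upper side of the cut and to $2\pi$ on the lower side. Choose the triangulation so fine that $\nabla\Theta$ is within $1/K$ of $Rv/\|v\|^2$.

For small $r\ge0$, define

$$B(r,v)=\min\Big\{0,\ \max\big\{-2\pi r^3-rv_2,\ \ v_2-(1+2\pi+r)r^3\big\}\Big\}$$

if $v_1>0$ and $v_2\ge0$, and let $B=0$ otherwise. Then $B$ vanishes outside the *strip* $\{v_1>0,\ 0\le v_2\le8r^3\}$. It equals $-2\pi r^3-rv_2$ on the part of the strip where $v_2<r^3$. The function $B-r^3\Theta$ is continuous across the cut. Put

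$$F(x)=u'v+\tfrac14(|u_1|+|u_2|)+\tfrac14r^3(\|v\|^2-1)^2-r^3\Theta(v)+B(r,v),$$

$$g(x)=\Big(r,\ \ 1-\tfrac{13}{30}r^2,\ \ Ku,\ \ r^3v,\ \ K+F(x)/K\Big).$$

For $r<0$, replace $r$ by $|r|$ in $F$. A piecewise linear cutoff extends $g$ to $\Re^5$ without changing it near the iterates. On the cut, the EKF uses a piece from the upper side.

*Scales.* We number the iterates from a large integer $T$. With $d_t=\nabla g(x_t)g(x_t)$, the method is

$$H_t=H_{t-1}+\nabla g(x_t)\nabla g(x_t)',\qquad x_{t+1}=x_t-H_t^{-1}d_t .$$

Define

$$\rho_t=t^{-2/15},\qquad h_t=5t^{1/5},\qquad \eta_t=\rho_t^3/h_t=\tfrac15t^{-3/5},\qquad \kappa=5/K^2,$$

$$\Lambda_t=\operatorname{diag}(t,\ K^2tI,\ h_tI),\qquad U_t=u_t/\rho_t^3,\qquad Y_t=U_t-\kappa Rv_t .$$

Start with $r_T=\rho_T$, $u_T=0$, $v_T=(-1,0)'$, and $H_{T-1}=\Lambda_{T-1}$. We fix $K$ first and then $T$. Constants in $O(\cdot)$ are absolute, and $o(1)$ denotes a quantity that tends to zero as $T\to\infty$, uniformly in $t\ge T$.

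Call a step *ordinary* if it starts outside the strip, and a *jump* if it starts in the strip with $v_2<r^3$. We prove by induction that

$$|r_t/\rho_t-1|\le K^{-2},\qquad \big|\|v_t\|^2-1\big|\le K^{-1/2},\qquad \|Y_t\|\le10\kappa, \tag{18}$$

that every step is ordinary or a jump, and that $\sum\eta_j\ge1$ between consecutive jumps. Assume these statements up to time $t$. The last one implies that for every positive decreasing function $\varphi$,

$$\sum_{\text{jumps }j\le t}\varphi(j)\le\varphi(T)+\sum_{j=T}^t\varphi(j)\eta_j. \tag{19}$$

*The matrix.* At the iterates, $F=O(\rho_t^3)$, $\partial_rF=O(\rho_t^2)$, and $\nabla_uF=v+s/4$, where $s$ is a subgradient of $|u_1|+|u_2|$. Moreover, $\nabla_vF=O(\rho_t^3)$ at ordinary steps, and $\nabla_vF=(0,-r)'+O(\rho_t^3)$ at jumps. By (19), the sum of $\rho_j^2$ over the jumps is $O(t^{2/15})=o(h_t)$.

The components $r$, $Ku$, and $r^3v$ of $g$ produce the three diagonal blocks of $\Lambda_t$, the last with relative error $O(K^{-2})$. The second component adds $O(t\rho_t^2)$ to the $rr$ entry only. The last two components add $O(t\rho_t^4)$ to that entry. The last component also adds $O(K^{-2}t)$ to the $uu$ block and $O(K^{-2}h_t)$ to the $vv$ block. Bounding the cross terms by the Cauchy–Schwarz inequality and inverting, we obtain

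$$H_t^{-1}=\Lambda_t^{-1/2}(I+E_t)\Lambda_t^{-1/2}, \tag{20}$$

where $\|E_t\|=O(K^{-2})$ and the first row of $E_t$ is $O(\rho_t^2)$.

*The steps.* The $r$ component of $d_t$ is $\frac2{15}r+O(\rho_t^2)$. The $u$ and $v$ components are $K^2u+(1+F/K^2)\nabla_uF$ and $r^6v+(1+F/K^2)\nabla_vF$. At an ordinary step, $\|\Lambda_t^{-1/2}d_t\|=O(t^{-1/2})$, and (20) gives the increments

$$\begin{aligned}
\Delta r&=-\tfrac2{15}\,r/t+O(\rho_t^2/t),\\
\Delta U&=-\kappa\eta_t\big(v+s/4+O(1/K)\big),\\
\Delta v&=\eta_t\big(Rv/\|v\|^2-(\|v\|^2-1)v+O(1/K)\big).
\end{aligned} \tag{21}$$

At a jump, $\|\Lambda_t^{-1/2}d_t\|=O(\rho_th_t^{-1/2})$, and (20) gives

$$\Delta r=O(1/t),\qquad \Delta U=O(t^{-1/3}),\qquad \Delta v=\tfrac15t^{-1/3}\big((0,1)'+O(1/K)\big). \tag{22}$$

*Completion of the induction.* The quantity $\log(r_t/\rho_t)$ changes by $O(t^{-17/15})$ at an ordinary step and by $O(t^{-13/15})$ at a jump. By (19), its total change is $o(1)$. This preserves the first bound in (18).

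By (21), an ordinary step reduces $|\|v\|^2-1|$ by at least $\eta_tK^{-1/2}/2$ whenever this quantity exceeds $K^{-1/2}/2$. Since $R^2=-I$, (21) also gives

$$\Delta Y=-\kappa\eta_t\big(s/4+O(K^{-1/2})\big).$$

We have $s'U\ge\|U\|$ and $\|s\|\le\sqrt2$, so $s'Y\ge\|Y\|-3\kappa$. An ordinary step therefore reduces $\|Y\|$ by at least $\kappa\eta_t/10$ whenever $\|Y\|\ge6\kappa$.

Any single step changes these two quantities by $o(1)$. If either stays above its threshold between two consecutive jumps, it decreases there by a positive amount independent of $T$. Hence neither can exceed its threshold by more than $o(1)$, and the other two bounds in (18) are preserved.

Ordinary steps advance the polar angle of $v$ by $\eta_t(1+O(K^{-1/2}))$, and $\eta_t=o(\rho_t^3)$. The first iterate at or beyond the cut thus has $0\le v_2<r^3$, and it produces a jump. By (22), the jump raises $v_2$ by about $t^{-1/3}/5$. This clears the strip, whose width from then on is $O(t^{-2/5})$. The following steps are ordinary until $v$ has made almost a full turn, which requires $\sum\eta_j\ge1$. The induction is complete.

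By (18), the iterates are bounded, and every limit point has $r=0$, $u=0$, and $|\|v\|^2-1|\le K^{-1/2}$. At such a point $F=0$, so the $u$ component of every Clarke generalized gradient of $\frac12\|g\|^2$ lies in $v+\frac14[-1,1]^2$. Its norm is at least $\|v\|-\sqrt2/4>1/2$. □

## 5. Conclusions.

For a finite data set with finitely many linear pieces and continuous block costs, the EKF without forgetting converges to a stationary point from every starting point and every positive definite initial matrix. It needs no stepsize, projection, or added damping, however degenerate the problem may be. For polynomial pieces, even the existence of a stationary limit point can fail, although the subgradient method with suitable scalar stepsizes has no such defect on bounded trajectories.

We have not established a rate of convergence, and the limit need not be a local minimum. Our results also leave open whether a failure like that of Proposition 2 can occur when all the layers of a ReLU network are trained together.
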